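# Maximum Trip Covering with Any Number of Stations on Any Network: A Bicriteria Approximation Scheme for Trips of Polynomial Spread

Claude

*Autonomous unpublished manuscript*

**Abstract** In the maximum trip covering problem, $m$ stations are located on a high-speed network in the plane so that as many trips as possible can be made within their acceptance levels. The published polynomial algorithms locate one or two stations. We let $m$ be part of the input and the network be arbitrary, and assume that passengers take their fastest route. We prove that any $m$ stations can be arranged in groups of size $\mathrm{poly}(1/\varepsilon)$, with at most $(1+\varepsilon)m$ members in total, so that every trip that gains from the network can be made within one group at a delay of at most $\varepsilon$ times its length. This yields a deterministic algorithm whose $m$ stations cover at least $1-\varepsilon$ times the traffic that any $m$ stations can cover with a margin of $\varepsilon$ times the trip length. For fixed $\varepsilon$, it is polynomial in the input size and in the spread, the ratio of the longest to the shortest trip. For arbitrary spread and the same benchmark, we obtain the factor $1-1/e-\varepsilon$ on general networks and the factor $1$ on a segment. Under standard complexity assumptions, the margin, the loss in traffic, the dependence on the spread and the fastest-route assumption are each necessary for the main result.

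**Keywords** Location · Trip covering · Mixed distances · Approximation scheme

## 1 Introduction

Classical covering models ask that a customer be close to one facility. A rail passenger needs two facilities, one to enter the system and one to leave it, and uses them only if the whole journey compares well with another mode of transportation. A single station is then worthless. The coverage function is not submodular, and the usual greedy guarantee does not apply.

Körner, Mesa, Perea, Schöbel and Scholz [16] modeled this situation in a mixed planar-network space. They posed the problem of locating $m$ stations on a network so as to maximize the covered traffic, and solved it for $m=2$ on segments and trees. For larger $m$ they gave a branch and bound method on a segment, which they tested up to $m=4$.

In this paper we study their problem for arbitrary $m$ and arbitrary networks, with passengers taking their fastest route. Our main result, Theorem 3, is a bicriteria approximation scheme. For fixed accuracy, its running time is polynomial in the input size and in the ratio between the longest and the shortest trip. As an example, suppose that passengers take the train when it saves 10% of their time. With accuracy $\varepsilon=0.01$, the algorithm's $m$ stations attract at least 99% as many passengers as could be offered a saving of 11% by any $m$ stations.

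The scheme rests on a structural fact, Theorem 1. Although every station can be combined with every other one, a solution is essentially a union of subsystems of bounded size that work independently. This holds for all demand patterns at once, and it requires neither planarity nor any other regularity of the network.

Several lines of earlier work are related. The trip coverage objective goes back to [17]. The two-station algorithm was extended to general networks in [19], and the addition of a station that delays through passengers is studied in [18]. Two freely located terminals under uniform demand are treated exactly in [9]. A discrete relative is the hub maximal covering problem [7], for which integer programs and heuristics are available [13]. Approximation results for covering points by stations appear in [21], and fairness guarantees for stop placement in [4]. To our knowledge, no polynomial-time guarantee on trip coverage was known in the model of [16] when $m$ is part of the input.

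We use several known techniques. The proof of Theorem 1 combines region growing [3] with the counting idea behind well-separated pair decompositions [6]. The role of that theorem resembles the role of bounded components for Steiner trees [5]. The algorithm uses shifted nested grids [12] and color coding [2]. The result for segments exploits the logarithmic treewidth of graphs in the hyperbolic plane, see [15].

Section 2 gives the model, and Section 3 proves the grouping theorem. Section 4 contains the algorithms for general networks and their consequences for other objectives. Section 5 treats segments, and Section 6 proves the hardness results. We close with some extensions.

## 2 Problem Formulation and Notation

An instance consists of the following data.

- A network $\mathcal N$ with $M$ undirected straight edges in the plane. It need not be connected, and edges may cross without a junction. We also write $\mathcal N$ for the set of points on the edges.
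- A speed factor $\alpha_e\in(0,1]$ for each edge $e$, which is the time needed per unit length. The shortest riding time between $x,y\in\mathcal N$ is $d_{\mathcal N}(x,y)\in[0,\infty]$. Off the network, time is measured by the Euclidean norm $\|\cdot\|$, and we speak of walking.
- A list of $N$ trips. Trip $k$ has origin $A_k$, destination $B_k$, length $\ell_k=\|A_k-B_k\|>0$, weight $t_k\ge0$ and acceptance level $0\le d_k<\ell_k$.
- The number $m$ of stations. We may assume $m\le 2N$.

In [16] all edges have the same factor $\alpha$. The *spread* of an instance is $\Delta=\max_k\ell_k/\min_k\ell_k$. Running times count arithmetic operations, including square roots and rounding. Throughout, $0<\varepsilon<1$.

A *route* is an ordered pair $(x,y)$ of points of $\mathcal N$. For a finite set $X\subset\mathcal N$ of stations, put
$$h(A,B;x,y)=\|A-x\|+d_{\mathcal N}(x,y)+\|y-B\|,\qquad f_X(A,B)=\min_{x,y\in X}h(A,B;x,y).$$
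This is the minimal overall distance of [16]. Their other rule, under which passengers use the nearest stations, is considered in Section 6.

**Definition 1** The set $X$ *covers* trip $k$ if $f_X(A_k,B_k)\le d_k$. It covers the trip *with margin* $\varepsilon$ if $f_X(A_k,B_k)\le d_k-\varepsilon\ell_k$.

Let $F(X)$ be the weight of the trips covered by $X$.

**Trip covering problem.** Find $X\subset\mathcal N$ with $|X|\le m$ that maximizes $F(X)$.

We write $\mathrm{OPT}_\varepsilon$ for the largest weight that $m$ stations can cover with margin $\varepsilon$, and $\mathrm{OPT}_0$ for the optimal value of the problem.

The effect of moving a station is measured by the metric $\sigma(x,y)=\|x-y\|+d_{\mathcal N}(x,y)$. The triangle inequality gives
$$h(A',B';x',y')\le h(A,B;x,y)+\|A-A'\|+\|B-B'\|+\sigma(x,x')+\sigma(y,y'),\tag{1}$$
$$\sigma(x,y)\le h(A,B;x,y)+\|A-B\|.\tag{2}$$

## 3 The Grouping Method for an arbitrary number of stations

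Fix a finite set $X\subset\mathcal N$. We repeatedly remove a cluster of stations and turn it into a group. Trips that are very short compared with the cluster need only a thin layer of stations around it. Very long trips can be moved to a nearby station that remains. All other trips have few essentially different origins and destinations, so their stations can be added to the group at small cost.

Put $\eta=\varepsilon/4$ and $\delta=\varepsilon/32$. For an integer $b\ge2$ let
$$p=\Big\lceil\frac{\ln b}{\ln(1+\eta)}\Big\rceil,\qquad \nu=\Big(1+\log_2\frac{10p}{\delta}\Big)\Big(\frac{41p}{\delta}\Big)^4 .$$
Choose the least $b$ with $2\nu\le\eta b$. Since $p=O(\varepsilon^{-1}\log b)$, we have $b=O(\varepsilon^{-10})$.

**Definition 2** A *test trip* is a triple $(\lambda,A,B)$ such that $\lambda$ is an integer power of 2, the points $A,B$ belong to the grid $\delta\lambda\mathbb Z^2$, $\|A-B\|\le2\lambda$, and $f_X(A,B)\le2\lambda$.

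The following procedure is used only in the analysis, so it does not matter that there are infinitely many test trips. It maintains a set $Y\subseteq X$. We write $Y(z,r)=\{y\in Y:\sigma(y,z)\le r\}$.

**Algorithm 1 (Grouping)**

*Input:* The set $X$ and the accuracy $\varepsilon$.

1. Set $Y=X$. Give every test trip a fastest route in $X$ and declare it *open*. Choose $r>0$ smaller than all $\sigma$-distances between distinct points of $X$.
2. Begin phase $r$. Choose a maximal set $Z\subseteq Y$ whose pairwise $\sigma$-distances exceed $3r$.
3. While some $z\in Y$ satisfies $|Y(z,r)|>b$:
   - (a) Choose $S_0\subseteq Y(z,r)$ with $|S_0|=b$. Put $S_i=\{y\in Y:\sigma(y,S_0)\le ir/(2p)\}$ for $1\le i\le p$.
   - (b) Choose $0\le i<p$ with $|S_{i+1}|\le(1+\eta)|S_i|$, and put $D=S_i\setminus Z$.
   - (c) Consider each open test trip $(\lambda,A,B)$ whose route has a station in $D$. If $\delta\lambda\ge r$, replace each such station by a $\sigma$-nearest point of $Z$. Otherwise declare the trip *closed*.
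   - (d) Form a group from $D$ and the stations of the routes just closed. Delete $D$ from $Y$.
4. If $r$ is smaller than some finite $\sigma$-distance in $X$, double $r$ and return to Step 2.
5. Form one last group for each connected component of $\mathcal N$ that meets $Y$, consisting of its points in $Y$. Close all open test trips.

*Output:* A family of subsets of $X$, called groups.

We first check that the procedure is well defined. Throughout phase $r$ we have $|Y(y,r/2)|\le b$ for all $y\in Y$. In the first phase this follows from the choice of $r$, and later it follows from the termination of the previous phase. Hence $|S_p|\le b^2\le(1+\eta)^p|S_0|$, and the index in Step 3(b) exists.

Moreover, $S_i\subseteq Y(z,3r/2)$ contains at most one point of $Z$. Since $\eta b\ge1$,
$$|D|\ge|S_i|-1\ge(1-\eta)|S_i|>0.\tag{3}$$
So the procedure terminates. The routes of open test trips always lie in $Y$, and the groups of Step 5 have at most $b$ points.

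**Lemma 1** *At all times, the route $(x,y)$ of a test trip $(\lambda,A,B)$ satisfies*
$$h(A,B;x,y)\le f_X(A,B)+12\delta\lambda\le3\lambda .$$

*Proof* An end of the route moves at most once per phase, because it lands in $Z$ and no point of $Z$ is deleted during that phase. By the maximality of $Z$, it moves by at most $3r$ in the metric $\sigma$. It moves only in phases with $r\le\delta\lambda$, and $r$ doubles between phases. Thus each end moves by at most $6\delta\lambda$ in total, and (1) applies. □

**Lemma 2** *A group $G$ formed in Step 3(d) satisfies $|G|\le(1+\varepsilon)|D|$ and $|G|\le2b^2$.*

*Proof* Let $(\lambda,A,B)$ be closed in this iteration, with route $(x,y)$. By Lemma 1 and (2), $\sigma(x,y)\le5\lambda$. We distinguish two cases.

- If $5\lambda\le r/(2p)$, then both stations lie in $S_{i+1}$, since both lie in $Y$ and one lies in $S_i$.
- Otherwise $r/(10p)<\lambda<r/\delta$, which leaves at most $1+\log_2(10p/\delta)$ values of $\lambda$. Both $A$ and $B$ are within Euclidean distance $5\lambda$ of a station in $D$, and hence within $5\lambda+3r/2<20p\lambda$ of $z$. This disc contains at most $(41p/\delta)^2$ points of $\delta\lambda\mathbb Z^2$. So at most $\nu$ test trips are of this kind.

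Therefore $|G|\le|S_{i+1}|+2\nu\le(1+2\eta)|S_i|\le2b^2$. The other bound follows from (3), because $(1+2\eta)/(1-\eta)\le1+4\eta$ for $\eta\le1/4$. □

**Theorem 1** *There is a bound $\kappa(\varepsilon)=O(\varepsilon^{-20})$, independent of the network, with the following property. Every finite $X\subset\mathcal N$ has subsets $G_1,\dots,G_q$ such that*

1. *$|G_j|\le\kappa(\varepsilon)$ for all $j$, and $\sum_j|G_j|\le(1+\varepsilon)|X|$;*
2. *for all distinct $A,B\in\mathbb R^2$ with $f_X(A,B)\le\|A-B\|$,*
$$\min_j f_{G_j}(A,B)\le f_X(A,B)+\varepsilon\|A-B\|.$$

*Proof* Take the groups of Algorithm 1 and $\kappa(\varepsilon)=2b^2$. The sets $D$ and the groups of Step 5 partition $X$, so Lemma 2 gives the first assertion.

For the second, choose a power $\lambda$ of 2 with $\lambda/2<\|A-B\|\le\lambda$. Choose $A',B'\in\delta\lambda\mathbb Z^2$ within distance $\delta\lambda$ of $A$ and $B$, respectively. By (1), $f_X(A',B')\le f_X(A,B)+2\delta\lambda$, and $(\lambda,A',B')$ is a test trip. Its final route lies in one group $G_j$. Lemma 1 and (1) now give
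$$f_{G_j}(A,B)\le f_X(A,B)+16\delta\lambda\le f_X(A,B)+\varepsilon\|A-B\|.\qquad\square$$

## 4 The Bundle Packing Method for general networks

In this section $\eta=\varepsilon/4$ and $\kappa=\kappa(\eta)$. We first use Theorem 1 to turn the location problem into a problem of choosing small sets. We then show how to choose them without counting a trip twice.

### 4.1 Reduction to a packing problem

For each trip $k$ and each edge, take the part of the edge that lies in the axis-parallel square of side $4\ell_k$ centered at $A_k$. Divide it into $\lceil96/\varepsilon\rceil$ equal pieces. Let $\mathrm{CAND}$ be the set of all endpoints of these pieces, so that $|\mathrm{CAND}|=O(NM/\varepsilon)$.

**Lemma 3** *For every finite $X\subset\mathcal N$ there is $X'\subseteq\mathrm{CAND}$ with $|X'|\le|X|$ that covers with margin $3\varepsilon/4$ every trip covered by $X$ with margin $\varepsilon$.*

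*Proof* Fix a fastest route for each such trip, and discard unused stations. For a remaining station $x$, let $k$ be the shortest trip using it. Then $\|x-A_k\|\le2\ell_k$. Hence there is a candidate $x'$ on the same edge with $\|x-x'\|\le\varepsilon\ell_k/16$, and so $\sigma(x,x')\le\varepsilon\ell_k/8$. Replace every $x$ by $x'$ and use (1). □

The *scale* of trip $k$ is $\lfloor\log_2\ell_k\rfloor$. Apart from its weight, a trip is described by five numbers: the coordinates of its ends and its acceptance level. Two trips are in the same *class* if they have the same scale $s$ and their five numbers have the same integer parts after division by $\varepsilon2^s/8$.

The weight of a class is the total weight of its trips. Its *anchor* is the origin of one fixed trip in it. A route $(x,y)$ *serves* a class if
$$h(A_k,B_k;x,y)\le d_k-\varepsilon\ell_k/2\tag{4}$$
for some trip $k$ in the class.

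**Lemma 4** *If $(x,y)$ serves a class of scale $s$, then $\{x,y\}$ covers all trips of the class, $\|x-y\|\le4\cdot2^s$, and the anchor is within distance $3\cdot2^s$ of $x$. A route serves $O(\varepsilon^{-6})$ classes.*

*Proof* Let $k$ satisfy (4). Passing to another trip of the class changes the difference between travel time and acceptance level by at most $(2\sqrt2+1)\varepsilon2^s/8\le\varepsilon\ell_k/2$. So that trip is covered.

Next, (4) gives $\|A_k-x\|+\|y-B_k\|\le(1-\varepsilon/2)\ell_k$, and hence
$$\varepsilon\ell_k/2\le\|x-y\|\le2\ell_k.$$
The two distance bounds follow from $\ell_k<2\cdot2^s$. For a given route, only $O(\log(2/\varepsilon))$ scales are possible. At each of them, the five numbers of trip $k$ lie in fixed intervals of length $O(2^s)$, which allows $O(\varepsilon^{-5})$ classes. □

**Definition 3** A *bundle* is a pair $(G,U)$, where $G\subseteq\mathrm{CAND}$ has at most $\kappa$ points and $U$ is a nonempty set of classes, each served by a route in $G$. Its *cost* is $|G|$, its *weight* $t(U)$ is the total weight of $U$, and its *scale* $s$ is the largest scale in $U$. It is *compact* if its anchors are within distance $5\kappa2^s$ of each other. A *packing* is a family of bundles with pairwise disjoint sets $U$.

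By Lemma 4, a bundle has at most $u=O(\kappa^2\varepsilon^{-6})$ classes, and the stations of a packing cover at least the weight of the packing.

**Lemma 5** *For every finite $X\subset\mathcal N$ there is a packing of compact bundles, of cost at most $(1+\eta)|X|$, that contains the class of every trip covered by $X$ with margin $\varepsilon$. If $m\ge\kappa/\eta$, there is a packing of compact bundles with cost at most $m$ and weight at least $(1-2\eta)\mathrm{OPT}_\varepsilon$.*

*Proof* Apply Theorem 1 with accuracy $\eta$ to the set $X'$ of Lemma 3. Every class in question is then served by a route in some group. Assign it to one such group and one such route.

Within each group, regard the assigned routes as the edges of a graph. Each component that has an edge, together with its assigned classes, is a bundle. By Lemma 4, two anchors of such a bundle of scale $s$ are at distance at most $(4(\kappa-1)+6)2^s\le5\kappa2^s$. This proves the first assertion.

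Now let $X$ attain $\mathrm{OPT}_\varepsilon$. If the packing costs more than $m$, sort its bundles by decreasing weight per unit cost and keep the longest initial part of cost at most $m$. This part costs more than $m-\kappa\ge(1-\eta)m$. It therefore retains at least the fraction $(1-\eta)/(1+\eta)\ge1-2\eta$ of the weight. □

**Theorem 2** *For any network and any spread, a set $X$ with $|X|\le m$ and $F(X)\ge(1-1/e-\varepsilon)\mathrm{OPT}_\varepsilon$ can be computed in time $(2NM)^{\mathrm{poly}(1/\varepsilon)}$.*

*Proof* If $m<\kappa/\eta$, try all sets of at most $m$ candidates and use Lemma 3. Otherwise list all bundles, of which there are at most $(|\mathrm{CAND}|+1)^\kappa2^u$.

The budgeted maximum coverage problem asks for sets of total cost within a budget whose union has maximum weight. It has a polynomial $(1-1/e)$-approximation [14]. Apply it to the sets $U$, with costs $|G|$ and budget $m$. Lemmas 4 and 5 give the bound. □

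### 4.2 The case of polynomial spread

To reach the factor $1-\varepsilon$, we place the bundles in a hierarchy of cells. A dynamic program on this hierarchy must know which classes have been claimed by bundles in larger cells. Remembering the classes themselves would take quasi-polynomial time. We show that it is enough to remember their colors.

Let $s_{\min}$ and $s_{\max}$ be the extreme scales of the trips. Put
$$H=s_{\max}-s_{\min}+1\le2+\log_2\Delta,\qquad\Lambda=\lceil10\kappa/\eta\rceil .$$
Fix a *shift* $\xi\in[0,\Lambda2^{s_{\max}})$. For $s_{\min}\le s\le s_{\max}$, the *cells* of scale $s$ are the half-open squares of the grid with side $\Lambda2^s$ and a vertex at $(\xi,\xi)$. Any two cells are disjoint or nested, where equal cells count as nested. At most $v=O(\Lambda^2\varepsilon^{-5})$ classes of scale $s$ are anchored in a given cell of scale $s$.

A bundle of scale $s$ *fits* if all its anchors lie in one cell of scale $s$. This cell is its *home*.

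We color the classes with $Q=\lceil Hvu^2/\eta\rceil$ colors. Number the classes consecutively from 1, and let $\pi$ be the least prime greater than $\max\{N,Q\}$. Consider the colorings
$$\chi(c)=((ac+a')\bmod\pi)\bmod Q,\qquad1\le a<\pi,\quad0\le a'<\pi .\tag{5}$$
Under a uniformly chosen coloring from this family, two distinct classes have the same color with probability at most $1/Q$ [8].

**Definition 4** A family of bundles is *admissible* for $(\xi,\chi)$ if all its bundles fit, and any two of them with nested homes have disjoint color sets $\chi(U)$.

An admissible family is a packing. Indeed, if two of its bundles shared a class, both homes would contain its anchor and would therefore be nested.

**Lemma 6** *If $m\ge\kappa/\eta$, then for some shift and some coloring (5) there is an admissible family with cost at most $m$ and weight at least $(1-\varepsilon)\mathrm{OPT}_\varepsilon$.*

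*Proof* Start with the second packing of Lemma 5, and choose $\xi$ and $\chi$ uniformly and independently. Delete the bundles that do not fit. The anchors of a compact bundle span at most $5\kappa2^s$ in each coordinate, so it is deleted with probability at most $10\kappa/\Lambda\le\eta$.

Now fix $\xi$. A cell is the home of at most $v$ bundles of the packing, because each of them contains a different class of the cell's scale anchored in the cell. So for a given bundle, at most $Hv$ other bundles have a home containing its home. Delete the bundle if it shares a color with one of these. This happens with probability at most $Hvu^2/Q\le\eta$.

The remaining family is admissible. Its expected weight is at least $(1-2\eta)^2\,\mathrm{OPT}_\varepsilon\ge(1-\varepsilon)\mathrm{OPT}_\varepsilon$. □

Fix $(\xi,\chi)$. For a cell $C$, a set $P$ of colors and an integer $0\le\mu\le m$, let $V(C,P,\mu)$ be the largest weight of an admissible family with homes inside $C$, colors in $P$ and cost at most $\mu$. Let $C_1,\dots,C_4$ be the quadrants of $C$. Then
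$$V(C,P,\mu)=\max\Big\{\max_{\mu_1+\dots+\mu_4=\mu}\sum_{i=1}^4V(C_i,P,\mu_i),\ \ \max_{(G,U)}\big[t(U)+V(C,P\setminus\chi(U),\mu-|G|)\big]\Big\}.\tag{6}$$
Here $(G,U)$ ranges over the bundles with home $C$, $\chi(U)\subseteq P$ and $|G|\le\mu$. At scale $s_{\min}$ the first term is 0, and $V=0$ for cells without anchors.

To verify (6), suppose first that no bundle of the family has home $C$. Then the family splits among the quadrants, and admissibility imposes no condition between different quadrants. If a bundle does have home $C$, its home contains all other homes. The only condition it imposes is that the other bundles avoid its colors.

**Algorithm 2 (Bundle Packing Algorithm)**

*Input:* An instance of the trip covering problem and the accuracy $\varepsilon$.

1. Compute $\mathrm{CAND}$. If $m<\kappa/\eta$, return its best subset with at most $m$ points.
2. Compute the classes and list all bundles.
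3. Find the shifts at which a line of the finest grid meets an anchor. Take these shifts, and one shift from each of the intervals into which they divide $[0,\Lambda2^{s_{\max}})$.
4. For each of these shifts and each coloring (5), evaluate (6) for all cells that contain an anchor. Divide the budget $m$ optimally among the cells of scale $s_{\max}$ by a knapsack recursion, with all colors available in each.

*Output:* The stations of the heaviest admissible family found.

**Theorem 3** *For any network and any $m$, Algorithm 2 computes a set $X$ with $|X|\le m$ and*
$$F(X)\ge(1-\varepsilon)\,\mathrm{OPT}_\varepsilon$$
*in deterministic time $(2NM\Delta)^{\mathrm{poly}(1/\varepsilon)}$. The bound does not depend on the speed factors.*

*Proof* Step 1 is justified by Lemma 3. Every grid line belongs to the finest grid, so Step 3 produces every possible assignment of anchors to cells. The guarantee then follows from Lemmas 4 and 6.

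There are $O(N2^H)=O(N\Delta)$ shifts and $O((N+Q)^2)$ colorings. For each choice, the table has at most $HN2^Q(m+1)$ entries. An entry is computed by scanning the bundles and $O(m^3)$ divisions of the budget. Finally, $\kappa$, $u$ and $v$ are polynomial in $1/\varepsilon$, and therefore $2^Q=(2\Delta)^{\mathrm{poly}(1/\varepsilon)}$. □

*Remark 1* Apart from Lemma 3, we have used only that $d_{\mathcal N}$ is a metric. Theorems 1–3 thus also hold for $M$ given sites in the plane with arbitrary metric riding times, taking the sites as $\mathrm{CAND}$. This includes multiple allocation hub maximal covering with Euclidean access, provided the acceptance levels are below the direct distances.

### 4.3 Other objectives

We first consider the problem of covering all trips with few stations.

**Corollary 1** *Suppose that $m^*$ stations can cover all trips with margin $\varepsilon$. Then a set of at most $(1+\varepsilon)m^*$ stations covering all trips can be found in time $(2NM\Delta)^{\mathrm{poly}(1/\varepsilon)}$.*

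*Proof* By Lemma 5 there are at most $2um^*$ classes, and each is served by two candidates. Keep one trip $k$ from each class, with weight 1 and acceptance level $d_k-\varepsilon\ell_k/2$. Apply Theorem 3 to these trips with $m=m^*$ and accuracy $\varepsilon/(4u)$.

The result serves all but at most $\varepsilon m^*/2$ of the original classes. Add two candidates for each remaining class. By Lemma 4, all trips are now covered. If $m^*$ is unknown, try all $m\le2N$ and keep the smallest result. □

Gradual coverage and a sum objective are both proposed as extensions in [16]. For each trip, let $\varphi_k$ be a nonincreasing, $w_k$-Lipschitz function on $[0,\infty]$ that vanishes on $[1,\infty]$. Put
$$\Phi(X)=\sum_k\varphi_k\big(f_X(A_k,B_k)/\ell_k\big),\qquad W=\sum_kw_k .$$
The following guarantees involve no margin.

**Corollary 2** *The maximum of $\Phi$ over sets of at most $m$ stations can be approximated with additive error $3\varepsilon W$ in time $(2NM\Delta)^{\mathrm{poly}(1/\varepsilon)}$. If all speed factors are at least $\alpha$, the total travel time $\sum_kt_k\min\{\ell_k,f_X(A_k,B_k)\}$ can be minimized within the factor $1+3\varepsilon/\alpha$ in the same time.*

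*Proof* Let $J=\lceil1/\varepsilon\rceil$. Replace trip $k$ by copies $j=1,\dots,J-1$, where copy $j$ has acceptance level $j\ell_k/J$ and weight $\varphi_k(j/J)-\varphi_k((j+1)/J)$.

Suppose that $f_X(A_k,B_k)=\rho\ell_k$. By telescoping, the covered copies weigh at most $\varphi_k(\rho)$. Those covered with margin $\varepsilon$ weigh at least $\varphi_k(\rho+2\varepsilon)\ge\varphi_k(\rho)-2\varepsilon w_k$. Since $\mathrm{OPT}_\varepsilon\le W$, the output of Algorithm 2 satisfies
$$\Phi(X)\ge F(X)\ge\mathrm{OPT}_\varepsilon-\varepsilon W\ge\max\Phi-3\varepsilon W.$$

For the second assertion take $\varphi_k(\rho)=t_k\ell_k\max\{0,1-\rho\}$ and $w_k=t_k\ell_k$. The total travel time equals $W-\Phi(X)$, and it is always at least $\alpha W$. □

## 5 The Interval Method for a line segment

On a segment, the setting of the branch and bound method in [16], neither a loss of traffic nor a bound on the spread is needed. Let $\mathcal N=[0,L]\times\{0\}$, and let $a_k$ be the abscissa of $A_k$.

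The *intervals of depth $j$* divide $[0,L]$ into $2^j$ equal parts, all half-open except the last. Let $j_k$ be the least $j\ge0$ with $L2^{-j}\le\varepsilon\ell_k/4$. The *window* of trip $k$ consists of the intervals of depth $j_k$ that meet $[a_k-2\ell_k,a_k+2\ell_k]$. It has at most $\omega=\lceil32/\varepsilon\rceil+2$ consecutive intervals, and it contains both stations of every route that covers the trip.

Let $T$ be the smallest tree obtained from $[0,L]$ by repeated halving that contains all intervals of all windows. It has $n=O(N\omega(1+\max_kj_k))$ nodes.

A *marking* selects at most $m$ leaves of $T$, and marks them and their ancestors. Its stations are the midpoints of the selected leaves. It *certifies* trip $k$ if the midpoints $x,y$ of two marked intervals in the trip's window satisfy (4).

**Lemma 7** *The stations of a marking cover all trips that it certifies. Some marking certifies weight at least $\mathrm{OPT}_\varepsilon$.*

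*Proof* A point of an interval of depth $j_k$ is within $\sigma$-distance $\varepsilon\ell_k/4$ of its midpoint. Every marked interval contains a station, so (1) gives the first assertion. For the second, select the leaves that contain the stations of a solution attaining $\mathrm{OPT}_\varepsilon$, and apply (1) again. □

**Theorem 4** *On a segment, a set $X$ with $|X|\le m$ and $F(X)\ge\mathrm{OPT}_\varepsilon$ can be computed in time $(N\Gamma/\varepsilon)^{O(1/\varepsilon)}$, where $\Gamma=\log_2(4+L/\min_k\ell_k)$.*

*Proof* By Lemma 7, it suffices to find a marking of maximum certified weight.

Add to $T$ an edge between any two touching intervals of equal depth, and add one vertex adjacent to all leaves. The resulting graph is planar. To see this, draw each interval at the point (midpoint, −depth). The downward rays from the leaves meet no edge and can be joined to the new vertex.

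From any node we reach a leaf in at most $\log_2n$ steps by always entering the smaller subtree. So the graph has a rooted spanning tree of depth at most $1+\log_2n$. A planar graph with a rooted spanning tree of depth $R$ has a tree decomposition of width $O(R)$, computable in polynomial time [11]. Take such a decomposition and delete the added vertex.

For a node $I$, let $\Sigma(I)$ consist of $I$, its children, and the next $\omega$ intervals of the same depth to its right, stopping before the first one that is not in $T$. Replace each node $I$ in each bag by $\Sigma(I)$. For every node $I'$, the nodes $I$ with $I'\in\Sigma(I)$ form a connected subgraph. Hence the new bags containing $I'$ still form a subtree. The new bags have size $O(\omega\log n)$. Every window lies in a bag, and so does every node together with its children.

Give each node a binary variable that says whether it is marked. An inner node must be marked exactly when one of its children is, and the certification of a trip depends only on its window. Thus every such constraint and every term of the objective is contained in a bag. Dynamic programming on the decomposition, with a counter for the selected leaves, finds the optimum in time $2^{O(\omega\log n)}\mathrm{poly}(n,N)$. Since $n=O(N\Gamma/\varepsilon^2)$, the bound follows. □

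## 6 Hardness Results

We now show that each qualification in Theorem 3 is needed. All instances below have unit weights, a common speed factor and no crossings.

We use three known results. Under the Exponential Time Hypothesis (ETH), the largest number of edges induced by $m$ vertices of a graph cannot be approximated within any constant factor in polynomial time [20]. Dominating set is NP-complete on finite induced subgraphs of the square grid [10]. Vertex cover and maximum cut are APX-hard on cubic graphs [1].

**Theorem 5** *There is a constant $c>0$ such that no polynomial-time algorithm locating at most $m$ stations can guarantee any of the following.*

1. *$F(X)\ge\beta\,\mathrm{OPT}_0$ for a constant $\beta>0$, on a segment with $d_k=0.9\ell_k$ and $\Delta\le2N$, unless ETH fails.*
2. *$F(X)\ge\mathrm{OPT}_{1/100}$ on a union of disjoint segments with $\Delta=1$, unless $\mathrm P=\mathrm{NP}$.*
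3. *$F(X)\ge(1-c)\mathrm{OPT}_{1/3}$ on a tree with arbitrary spread, unless $\mathrm P=\mathrm{NP}$.*
4. *$F(X)\ge(1-c)\mathrm{OPT}_{1/20}$ on three segments with $\Delta\le2$, if passengers must use stations nearest to their origin and destination, unless $\mathrm P=\mathrm{NP}$. As in [16], ties are resolved in favor of the fastest route.*

*Proof* **1.** Take a graph on $\{1,\dots,n\}$ without isolated vertices, the segment $[0,n]\times\{0\}$, and $\alpha=3/5$. For an edge $\{i,j\}$ with $i<j$, put $g=3(j-i)/46$ and create a trip from $A=(i-3g,4g)$ to $B=(j+3g,4g)$. Then $\Delta\le n\le2N$. Identifying stations with their abscissae, we have
$$h(A,B;x,y)\ge\big(\|A-x\|-\tfrac35x\big)+\big(\|B-y\|+\tfrac35y\big).$$
Both terms are strictly convex, with minima at $x=i$ and $y=j$. At these points equality holds, and the value is $10g+\frac35(j-i)=0.9\|A-B\|$. So the trip is covered exactly when $i,j\in X$, and $F$ counts induced edges.

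**2.** Take a grid graph with vertex set $V\subset\mathbb Z^2$, and put $w=(5,\frac12)$ and $\alpha=1/100$. For each $z\in V$, create a track from $z$ to $z+w$, and a trip with the same ends and acceptance level $2.15$. The tracks are disjoint. Stations at both ends of track $z'$ cover trip $z$ with margin $1/100$ whenever $\|z'-z\|\le1$.

In general, put $o=z'-z$. If trip $z$ uses track $z'$, it walks at least
$$\|o\|+|o_1-10o_2|/\sqrt{101}.$$
Indeed, the second term is the distance between the two parallel lines, which bounds each walk from below. In addition, the first walk is at least $\|o\|$ if $\langle o,w\rangle\ge0$, and otherwise the last walk is. The displayed sum exceeds $2.15$ in each of the cases $\|o\|=\sqrt2$, $\|o\|=2$ and $\|o\|\ge\sqrt5$.

A used track carries at least two stations. Hence, if $2q$ stations cover all trips, the graph has a dominating set of size at most $q$. Conversely, such a set gives $\mathrm{OPT}_{1/100}=N$ for $m=2q$.

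**3.** Take a cubic graph with vertices $1,\dots,n$ and edges $1,\dots,N$. Put $\alpha=1/2$, $\zeta=1/(300n)$ and $\gamma=1+\zeta/4$. Let $R$ be the least even power of $\gamma$ that is at least 1000.

Track $i$ runs from abscissa 1 to abscissa $R^{N+1}$ between the rays from the origin with slopes $2i\zeta$ and $(2i+1)\zeta$. These slopes are at most $1/100$. Over $[R^{k-1},R^k]$, the track follows its lower ray if $i$ is an end of edge $k$ or if $k=N+1$. Otherwise it zigzags between its two rays, starting on the lower one, with corners at the abscissae $\gamma^j$. Each zigzag edge has absolute slope between $3.99$ and $4.01$, so riding it takes between 2 and 2.5 time units per unit of width.

Join the right ends of consecutive tracks by vertical edges. This gives a tree of polynomial encoding length. Trip $k$ goes from $(0,0)$ to $(R^k,0)$ and has acceptance level $0.9R^k$.

If $i$ is an end of edge $k$, the route along track $i$ from its left end to abscissa $R^k$ takes at most
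$$2+2.5R^{k-1}+0.51R^k+0.01R^k\le0.53R^k.$$
So if $\tau$ is the size of a minimum vertex cover, then $\mathrm{OPT}_{1/3}=N$ for $m=N+\tau$.

Conversely, fix a covering route for each trip covered by some $X$ with $|X|\le m$. The route of trip $k$ cannot reach the vertical edges, so it uses a single track $i$. The vertex $i$ is an end of edge $k$, since otherwise crossing $[R^{k-1},R^k]$ takes more than $0.9R^k$.

The exit of this route has its abscissa in $[0.1R^k,1.9R^k]$, so different trips have different exits. Each entry lies strictly to the left of its exit, so the leftmost station on a track is not an exit. Thus at most $m-F(X)$ tracks are used. Adding one end of each uncovered edge gives a vertex cover of size at most $m+N-2F(X)$.

For $m=N+\tau$ and $F(X)\ge(1-c)N$, this size is at most $\tau+2cN\le(1+6c)\tau$. Trying all values of $m$ therefore contradicts APX-hardness if $c$ is small.

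**4.** Take an instance of maximum cut with edge set $E$ and optimal value $K\ge|E|/2$. Replace every edge by two opposite directed paths with three arcs each. The resulting digraph has $n$ vertices of types $0,1,2$, and each arc leads from a type $i$ to type $i+1$ modulo 3.

For a labeling by 0 and 1, call an arc *cut* if it leads from 1 to 0. A path can have two cut arcs if it starts at label 1 and ends at label 0. Otherwise its maximum is one. So the maximum number of cut arcs is $K'=2|E|+K\le5K$, and maximizing it is APX-hard.

Take a triangle $C_0C_1C_2$ with side lengths $600,500,500$, and shorten each side by $1/10$ at both ends. These three segments form the network, and $\alpha=1/2$. Give each vertex of type $i$ its own point on the angle bisector at $C_i$, at distance between $1/2$ and $3/4$ from $C_i$. Call the projections of this point onto the two adjacent sides its *feet*. The point is strictly closer to both of its own feet than to any other foot.

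Replace each point by a cluster of $D=n^4$ points that retain this property and stay within distance 1 of their corner and their feet. Choose them so that no three points of the instance are collinear. This can be done greedily on a polynomially fine grid. For each arc, create all $D^2$ trips between its two clusters, with $d_k=0.6\ell_k$. Set $m=n$.

Given a labeling, open one foot for each vertex of type $i$: the foot on $C_iC_{i+1}$ if its label is 1, and the other foot otherwise. All trips of cut arcs then take at most $0.55\ell_k$. Hence $\mathrm{OPT}_{1/20}\ge D^2K'$.

Conversely, let $|X|\le n$. A covered trip must ride the side joining its two corners, since all altitudes are at least 400 and all acceptance levels are below 362. Each perpendicular bisector contains at most two demand points, so fewer than $n^2$ points have several nearest stations. These points belong to at most $n^3D=D^2/n$ trips.

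Choose a random point in each cluster. Label a vertex of type $i$ by 1 exactly when its chosen point has a unique nearest station and that station lies on $C_iC_{i+1}$. The expected number of cut arcs is at least $F(X)/D^2-1/n$. The method of conditional expectations finds a labeling that is at least this good. For small $c$, this contradicts APX-hardness. □

## 7 Conclusions and Extensions

We have studied the trip covering problem of [16] when the number of stations is part of the input and passengers take their fastest route.

- Up to a small delay and a small duplication of stations, every solution consists of independent groups of bounded size.
- Measured against coverage with margin $\varepsilon$, the problem has an approximation scheme on every network when the spread is polynomially bounded.
- For arbitrary spread and the same benchmark, the factor $1-1/e-\varepsilon$ is attainable in general, and no traffic is lost on a segment.

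The exponents in Theorems 2 and 3 are large, and we make no claim that these algorithms are practical as stated. Theorem 1 does suggest using small groups of stations as columns in a column generation method. The best possible group size remains open. So does the best constant for arbitrary spread, which lies between $1-1/e$ and $1-c$.

Two modeling extensions are not covered by our proofs. With unequal station costs, duplicating a few stations need not be cheap. With dwell times, the stations of one group delay the passengers of another, so the groups are no longer independent.
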